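# The Chebyshev Greedy Algorithm for the Complex Trigonometric System in $L_q$, $1<q<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov proved that in $L_q$, $1<q<2$, the Weak Chebyshev Greedy Algorithm (WCGA) with a constant weakness parameter approximates the convex hull of any dictionary with error $O(m^{-1/p})$, $1/p+1/q=1$. For uniformly bounded dictionaries the best $m$-term error is $O(m^{-1/2})$. We show that the algorithm does not follow this improvement. For the complex trigonometric system the exponent $1/p$ cannot be increased, either on the unit ball of the Wiener algebra or for a Baire typical function in that algebra. For the same system, the exponent $p-1$ in the number of iterations in the known Lebesgue-type inequality cannot be lowered. In the real case we obtain the exact order $m^{-1/p}$ for a uniformly bounded dictionary that depends on $m$ and spans a subspace of $L_q$.

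## 1. Introduction

Error estimates for greedy algorithms are usually proved for all dictionaries at once. Their sharpness is then checked on a dictionary for which no method of $m$-term approximation does better. This leaves open whether the algorithm speeds up when the dictionary allows it. We study this question for the trigonometric system.

Let $X$ be a uniformly smooth real or complex Banach space. A dictionary $\mathcal D$ is a set of elements of norm one with dense span. We write $\mathcal A_1(\mathcal D)$ for its closed absolutely convex hull and $\sigma_v(f)$ for the error of best $v$-term approximation of $f$. The peak functional of $f\neq0$ is denoted by $F_f$. Fix $0<t\le1$. The following algorithm was introduced in [T1]; see [DGHKT] for complex scalars.

**Weak Chebyshev Greedy Algorithm (WCGA).** Put $f_0:=f$. For $m\ge1$:

1). Choose $\varphi_m\in\mathcal D$ with $|F_{f_{m-1}}(\varphi_m)|\ge t\sup_{g\in\mathcal D}|F_{f_{m-1}}(g)|$.

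2). Let $G_m$ be a best approximant to $f$ from $\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$.

3). Put $f_m:=f-G_m$.

A sequence of admissible choices is called a realization. If a residual vanishes, all later residuals are taken to be zero.

From now on $1<q<2$ and $p:=q/(q-1)$. By Theorem 2.2 of [T1], in a subspace of $L_q$ we have

$$\|f_m\|_q\le C(q,t)\,m^{-1/p},\qquad f\in\mathcal A_1(\mathcal D).\tag{1.1}$$

The proof carries over to complex scalars by taking real parts.

For disjointly supported functions, $m^{-1/p}$ is also the order of best approximation on $\mathcal A_1(\mathcal D)$; see [DDGS]. The recent sharpness examples in [Sh, Proposition 3.3] use disjoint supports as well. However, if $\mathcal D$ is uniformly bounded on a probability space, approximation in $L_2$ gives

$$\sigma_m(f)_q\le Cm^{-1/2},\qquad f\in\mathcal A_1(\mathcal D).$$

For the trigonometric system $\mathcal T:=\{e^{ik\theta}\}_{k\in\mathbb Z}$ it suffices to keep the $m$ largest coefficients. *Does the WCGA also converge faster than (1.1) for such dictionaries?*

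In Section 2 we show that uniform boundedness gives no improvement. Our main result, proved in Sections 3 and 4, is that even for $\mathcal T$ in complex $L_q(\mathbb T)$,

$$\sup_{f\in\mathcal A_1(\mathcal T)}\ \inf_{\text{realizations}}\|f_m\|_q=m^{-1/p+o(1)}.\tag{1.2}$$

Thus the exponent tends to zero as $q\to1$, while the exponent of best approximation stays at least $1/2$. Section 5 treats individual functions.

The construction also settles the exponent in a Lebesgue-type inequality. Temlyakov [T2, Open Problem 7.1] asked, for the real trigonometric system, whether $O(v)$ iterations achieve the error $O(\sigma_v(f))$. For $1<q<2$ the known estimate ([T3], and [DGHKT] for complex scalars) is

$$\|f_m\|_q\le C\sigma_v(f)_q\quad\text{for}\quad m\ge C(q,t)\,v^{p-1}\ln(v+1).\tag{1.3}$$

Matching lower estimates for inequalities of this kind were found in [DGHKT] for certain bases in sequence spaces. We know of no earlier superlinear lower estimate for the trigonometric system. We prove that for $\mathcal T$ the exponent $p-1$ is optimal.

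The proof has two parts. We first find a weighted $L_2$ problem in which greedy selection runs through a long interval of frequencies, one at a time. We then build a nearly sparse function on which the WCGA in unweighted $L_q$ reproduces this run. The tools are classical: Bernstein–Szegő weights and Prüfer-type phase estimates [Si], the Riesz equilibrium distribution of the disc [L], and piecewise linear phases [K].

All tori carry normalized measure. We write $z=e^{i\theta}$ with $|\theta|\le\pi$, and

$$\Phi_k:=\operatorname{span}\{1,z,\dots,z^{k-1}\},\qquad \|f\|_A:=\sum|\hat f(\nu)|,\qquad\Psi(w):=|w|^{q-2}w.$$

The class $\mathcal A_1(\mathcal T)$ is the unit ball of the Wiener algebra $A(\mathbb T)$. In $L_q$ we have $F_f(g)=\|f\|_q^{1-q}\int g\,\overline{\Psi(f)}$. Hence step 1) for $\mathcal T$ compares the Fourier coefficients of $\Psi(f_{m-1})$. Also, $G$ is the best approximant to $f$ from a subspace exactly when $\Psi(f-G)$ is orthogonal to that subspace.

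## 2. Rate of approximation for a uniformly bounded dictionary

We begin with a real example in which we are free to choose the measure.

**Theorem 2.1.** *For every $m\ge1$ there are a probability space, a dictionary $\mathcal D$ for a subspace of real $L_q$ with $\|g\|_\infty\le2$ for all $g\in\mathcal D$, and $f\in\mathcal A_1(\mathcal D)$ such that the WCGA with $t=1$ gives*
$$\|f_m\|_q\ge c(q)\,m^{-1/p}.$$

*Proof.* Put $a:=1-1/(2m)$. On $\mathbb T^2$ take the probability measure $Z^{-1}|1-az|^{q-2}d\theta\,dx$. Since $q>1$, we have $Z\le C(q)$. With $b:=1/\|\cos\|_q\le\pi/2$, let
$$g_k:=b\cos(k\theta+x),\quad k\ge0,\qquad f:=(1-a)\sum_{k\ge0}a^kg_k.$$
The tail of this series starting at $k$ is
$$R_k=(1-a)b\operatorname{Re}(e^{ix}w_k),\qquad w_k:=\frac{(az)^k}{1-az}.$$
For complex $w\ne0$ and $w'$, a shift in $x$ gives
$$\int\Psi(\operatorname{Re}(we^{ix}))\operatorname{Re}(w'e^{ix})\,dx=b^{-q}|w|^{q-2}\operatorname{Re}(\bar ww').$$
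The factor $|w_k|^{q-2}$ cancels the density. Up to a positive factor independent of $j$, the number $F_{R_k}(g_j)$ therefore equals $\operatorname{Re}\int\bar w_kz^jd\theta$. This is $0$ for $j<k$ and $a^j$ for $j\ge k$. By induction $f_k=R_k$. Finally,
$$\|R_m\|_q^q=\frac{(1-a)^qa^{mq}}{Z(1-a^2)}\ge c(q)\,m^{1-q}.\qquad\square$$

## 3. Greedy selection in a weighted $L_2$ space

In this section and the next we fix $\gamma\in(2/p,1)$ and an integer $d\ge1$. For a large integer $K$ put
$$r:=\frac{\gamma(p-2)}2,\qquad\beta:=\frac2{2-q},\qquad\mu=\mu(\theta):=\min(K,1/|\theta|),$$
$$N:=\lfloor K^{(\gamma p-2)/d}\rfloor,\qquad L:=N^d,\qquad n:=KL.$$
Then
$$r\beta=\gamma(p-1),\qquad r(\beta-1)=\gamma p/2>1,\qquad n\asymp K^{\gamma p-1}.\tag{3.1}$$
Constants never depend on $K$, $k$ or $\theta$. The goal of this section is the following theorem.

**Theorem 3.1.** *Let $\delta>0$. There is an integer $J$ such that for all large $K$ one can find a polynomial $Q$ of degree at most $K$, polynomials $R_k$, and numbers $c_k$ with $1/2\le|c_k|\le1$, $J\le k\le n$, having the following properties on the unit circle.*

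(a) $|Q|\asymp\mu^r$.

(b) $R_J-R_k\in\Phi_k$, *and* $R_k|Q|^{-2}$ *is orthogonal to* $\Phi_k$.

(c) $\|R_k|Q|^{-2}-c_kz^k\|_1\le\delta$.

(d) $R_J=S_0+S_1u_1\cdots u_d$. *Here $S_0,S_1$ are polynomials of degree at most $4K$, and $u_s(z)=u(z^{KN^{s-1}})$ for a polynomial $u$ of degree less than $N$ with $|u|\le1/2$.*

(e) $|R_k|+|S_0|+|S_1|\le C|Q|^\beta$.

The proof uses three lemmas. Let $T\ge1$ and an integer $J\ge\max(T^2,2r)$ be parameters to be chosen later, and let $K>J$. Define
$$a_j:=\begin{cases}1/(j+2),&0\le j<J,\\ r/j,&J\le j<K,\\0,&j\ge K.\end{cases}$$
Starting from $P_0=P_0^*=1$, put
$$P_{j+1}=zP_j+a_jP_j^*,\qquad P_{j+1}^*=P_j^*+a_jzP_j,\qquad Q:=P_K^*.\tag{3.2}$$
On the circle $P_j=z^j\overline{P_j^*}$, so $P_j=z^j\bar Q$ for $j\ge K$. By the Bernstein–Szegő theorem [Si, Theorem 1.7.8], the $P_j$ are the monic orthogonal polynomials for the weight $|Q|^{-2}$.

**Lemma 3.1.** *With constants depending only on $r$,*
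$$\sup_j|P_j|\le C|Q|,\qquad|Q|\asymp\begin{cases}\mu,&\mu\le J,\\J(\mu/J)^r,&\mu\ge J,\end{cases}\tag{3.3}$$
*and*
$$(1-z)P_j^*=1+O\Big(\frac1{J|\theta|}\Big),\qquad j\ge J,\quad|\theta|\ge1/J.\tag{3.4}$$

*Proof.* The numbers $\omega_j:=zP_j/P_j^*$ have modulus one, $\omega_0=z$, and
$$P_{j+1}^*=P_j^*(1+a_j\omega_j),\qquad\omega_{j+1}=z\,\frac{\omega_j+a_j}{1+a_j\omega_j}.$$
Since $0\le a_j\le1/2$, no $P_j^*$ vanishes on the circle, and
$$|\omega_{j+1}-1|\le|\omega_j-1|+|\theta|,\qquad|\omega_{j+1}-z\omega_j|\le4a_j.$$
Each of $a_k$, $\sum_{l\ge k}a_l^2$ and $\sum_{l\ge k}|a_{l+1}-a_l|$ is $O(1/(k+1))$.

The first inequality gives $a_l|\omega_l-1|\le C|\theta|$. Hence $\ln|P_j|=\sum_{l<j}a_l+O(1)$ for $j\le1/|\theta|$.

The second gives $(1-z)\omega_l=\omega_l-\omega_{l+1}+O(a_l)$. Summing by parts, we find $(1-z)\sum_{k\le l<j}a_l\omega_l=O(1/(k+1))$. Therefore
$$P_j^*/P_k^*=\exp O\Big(\frac1{(k+1)|\theta|}\Big),\qquad j\ge k.\tag{3.5}$$
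Using this with $k=\lfloor1/|\theta|\rfloor$, we obtain for all $j$
$$|P_j|\asymp\exp\sum_{l<\min(j,1/|\theta|)}a_l,$$
which proves (3.3).

Induction in (3.2) gives $P_j^*=\sum_{l=0}^j(1-\frac l{j+1})z^l$ for $j\le J$. Thus $(1-z)P_J^*=1-\frac1{J+1}\sum_{l=1}^{J+1}z^l$. Together with (3.5) this proves (3.4). $\square$

**Lemma 3.2.** *There are unimodular numbers $b_0=1,b_1,\dots,b_{L-1}$ with the following properties. The angle between consecutive ones is at most $1$. There is a polynomial $B$ of degree less than $N$ with $\|B\|_\infty\le C\sqrt N$ such that*
$$\sum_lb_lz^l=\prod_{s=1}^dB(z^{N^{s-1}}).$$
*Moreover, $|\sum_{l\ge l_0}b_lz^l|\le C(d)\sqrt L$ for every $l_0$.*

*Proof.* Put $b(l):=\exp(il(l-N+1)/N)$ for $0\le l<N$, and $B(z):=\sum b(l)z^l$. By van der Corput's second derivative estimate [Z, Chapter V], the sum of $b(l)z^l$ over any subinterval of $[0,N)$ is $O(\sqrt N)$.

If $l$ has base $N$ digits $l_1,\dots,l_d$, set $b_l:=b(l_1)\cdots b(l_d)$. The angle between $b(l)$ and $b(l+1)$ is at most $1$. Carries have no effect because $b(0)=b(N-1)=1$. Finally, in terms of the digits, $[l_0,L)$ is a disjoint union of at most $d$ products of intervals, and the sum over each of them factorizes. $\square$

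Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(x)+\chi(x-1)=1$ on $[0,1]$. Fix a smooth function $\xi$ on $(0,\infty)$ such that $\xi(x)=x^{iT}$ on $(0,1]$, $|\xi|=1$ on $[1,2]$, and $\xi(x)=\chi(x-2)$ for $x\ge2$. For $j,k\ge J$ define
$$c_j:=\xi(j/K)+\sum_{l=0}^{L-1}b_l\,\chi(j/K-l-3),\qquad R_k:=\sum_{j\ge k}c_jP_j.$$
For $j\le n$, the number $c_j$ is unimodular or is a convex combination of two consecutive $b_l$. So $1/2\le|c_j|\le1$.

Given $k$, write $c_j=c_j'+c_j''$, where $c_j''$ collects the terms with $(l+2)K\ge k$. These terms vanish for $j\le k$, so $c_k'=c_k$. Split $R_k=R_k'+R_k''$ accordingly. Then
$$R_k''=\bar Q\,E\sum_{l:\,(l+2)K\ge k}b_lz^{Kl},\qquad E(z):=\sum_j\chi(j/K-3)z^j.\tag{3.6}$$

**Lemma 3.3.** *For $k\ge J$ there is a number $\rho_k$ with $|\rho_k|\le C(r)/T$ such that*
$$|(1-z)R_k'-c_kP_k-\rho_kP_k^*|\le\frac{C|Q|}{\min(k,K)|\theta|},\tag{3.7}$$
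$$|R_k'|\le C\mu|Q|.\tag{3.8}$$
*The constants in (3.7) and (3.8) may depend on $T$, but not on $J$.*

*Proof.* By (3.2), $(1-z)P_j=P_j-P_{j+1}+a_jP_j^*$. Thus every finitely supported sequence $(e_j)$ satisfies
$$(1-z)\sum_{j\ge k}e_jP_j=e_kP_k+\sum_{j>k}(e_j-e_{j-1})P_j+\sum_{j\ge k}a_je_jP_j^*.\tag{3.9}$$
In view of (3.3),
$$\Big|\sum_{j\ge k}e_jP_j\Big|\le\frac{C|Q|}{|\theta|}\sum_{j\ge k}\big(|e_{j+1}-e_j|+a_j|e_j|\big).\tag{3.10}$$

Put
$$\rho_j:=\sum_{l\ge j}a_lc_l'=r\sum_{j\le l<K}l^{-1}(l/K)^{iT}.$$
Comparison with the integral gives $|\rho_j|\le2r/T+CrT/J\le C(r)/T$. Apply (3.9) to $c'$ and sum the last term by parts, using $P_{j+1}^*-P_j^*=a_jzP_j$:
$$(1-z)R_k'=c_kP_k+\rho_kP_k^*+\sum_{j>k}(c_j'-c_{j-1}')P_j+z\sum_{j\ge k}a_j\rho_{j+1}P_j.$$

The sequence $c'$ is bounded by $1$ and vanishes for $j\ge k+3K$. Its first and second differences are $O(\min(j,K)^{-1})$ and $O(\min(j,K)^{-2})$. Also $|\rho_{j+1}-\rho_j|\le a_j$. Hence, for each of the last two sums in the display, the series on the right of (3.10) is $O(1/\min(k,K))$. This proves (3.7).

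If $\min(k,K)\ge1/|\theta|$, then (3.8) follows from (3.7). If $K\le1/|\theta|$, it holds because $R_k'$ has at most $3K$ terms, each $O(|Q|)$. If $k<1/|\theta|<K$, estimate the terms with $j<1/|\theta|$ individually and apply the first case to the rest. $\square$

*Proof of Theorem 3.1.* Choose $T$ so that $|\rho_k|\le\delta/4$. By (3.8) and (3.3),
$$\big|R_k'|Q|^{-2}-c_kz^k\big|\le C(1+|\theta|^{r-1})$$
with $C$ independent of $J$. Choose $\theta_0>0$ so that the integral of the right side over $|\theta|\le\theta_0$ is at most $\delta/4$.

For $|\theta|\ge\theta_0$, divide (3.7) by $|1-z||Q|^2$, and use (3.4) and $P_k=z^k\overline{P_k^*}$. For large $J$ this gives
$$\big|R_k'|Q|^{-2}-c_kz^k\big|\le|\rho_k|+C(T,\theta_0)/J\le\delta/2.$$
Fix such a $J$. From here on constants may depend on $J$, and (a) follows from (3.3).

Repeated summation by parts gives $|E|\le CK(\mu/K)^p$. Since $K\sqrt L\le K^{\gamma p/2}$, we have
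$$|E|\sqrt L\le CK^{\gamma p/2}(\mu/K)^p\le C\mu^{\gamma p/2}\le C|Q|^{\beta-1}.\tag{3.11}$$
Note that $\gamma p/2-r=\gamma$ and $p-r>2$. So (3.6), Lemma 3.2 and the first inequality in (3.11) yield
$$\|R_k''|Q|^{-2}\|_1\le CK^\gamma\int(\mu/K)^2d\theta\le CK^{\gamma-1}.$$
This is at most $\delta/4$ for large $K$, and (c) follows.

Property (b) follows from the orthogonality of the $P_j$. Property (d) holds with
$$S_0:=R_J',\qquad S_1:=(2\|B\|_\infty)^d\,\bar QE,\qquad u:=B/(2\|B\|_\infty).$$
Finally, (e) follows from (3.8), (3.11) and $\mu\le C|Q|^{\beta-1}$. $\square$

## 4. Rate of approximation for the trigonometric system

In the next two theorems the WCGA is run with respect to $\mathcal T$ in complex $L_q(\mathbb T)$, $1<q<2$, with a fixed weakness parameter $0<t\le1$.

**Theorem 4.1.** *Let $\alpha>1/p$. There is $c=c(q,t,\alpha)>0$ such that for every $m\ge1$ one can find $f\in\mathcal A_1(\mathcal T)$ for which every realization satisfies*
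$$\|f_m\|_q\ge cm^{-\alpha}.$$

**Theorem 4.2.** *Let $0<b<p-1$ and $C_0>0$. For every sufficiently large $v$ there is $f\in A(\mathbb T)$ for which every realization satisfies*
$$\|f_m\|_q>C_0\,\sigma_v(f)_q\quad\text{for all }m\le v^b.$$

We need four lemmas. The first provides a perturbation whose average makes $\Psi$ exactly linear. For $|x|\le\pi$ put
$$\varrho(x):=\big(1-(1-|x|/\pi)^\beta\big)^{1/2},\qquad\zeta(x,y):=\varrho(x)e^{iy}.$$

**Lemma 4.1.** *There is $\kappa>0$ such that*
$$\int_{\mathbb T^2}\Psi(a\zeta+w)=\kappa a^{q-2}w\qquad\text{whenever }|w|<a.$$
*Moreover, $\sum_\nu|\hat\varrho(\nu)|\ln(|\nu|+2)<\infty$.*

*Proof.* The distribution of $\zeta$ has density proportional to $(1-|\zeta|^2)^{-q/2}$ on the unit disc. By a classical formula of M. Riesz [L, Appendix], its potential $\int|\zeta+w|^{q-2}$ is constant for $|w|<1$.

Since $\Delta|w|^q=q^2|w|^{q-2}$, the radial function $\Gamma(w):=\int|\zeta+w|^q$ has constant positive Laplacian in the disc. Hence $\Gamma(w)=\Gamma(0)+C|w|^2$ there. Taking the gradient and rescaling proves the identity.

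The function $\varrho$ has bounded variation and is Hölder continuous of order $1/2$. Thus $\|\varrho(\cdot+x)-\varrho\|_2^2\le C|x|^{3/2}$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_{2^j\le|\nu|<2^{j+1}}|\hat\varrho(\nu)|\le C2^{-j/4}$. $\square$

**Lemma 4.2.** *For every $\eta>0$ there is a continuous $\psi:\mathbb T\to\mathbb R$ such that, for all integers $\nu\ne0$,*
$$\sup_k|\widehat{e^{i\nu\psi}}(k)|\le\eta,\qquad\|e^{i\nu\psi}\|_A\le C(\eta)\ln(|\nu|+2).$$

*Proof.* Divide $\mathbb T$ into $2M+1$ equal arcs, and let $\psi$ be linear on them with slopes $M^2l$, $|l|\le M$. The arc with slope $M^2l$ contributes at most
$$\min\Big(\frac1{2M+1},\frac1{\pi|\nu M^2l-k|}\Big)$$
to the $k$-th coefficient. At most one $l$ satisfies $|\nu M^2l-k|<M^2/2$. So each coefficient is at most $3/M$, and we take $M\ge3/\eta$.

The same estimate bounds the sum over $|k|\le\nu^2$ by $C\ln(|\nu|+2)$. The second derivative of $e^{i\nu\psi}$ is a measure of total variation $O(\nu^2)$, so the remaining sum is $O(1)$. $\square$

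**Lemma 4.3.** *There is $a=a(t)>1$ with the following property. If $\|g\|_q\le1$, then every realization for $f=g+\sum_{0\le j<J}a^{J-j}z^j$ begins by selecting $1,z,\dots,z^{J-1}$.*

*Proof.* Suppose the first $j<J$ choices are as stated, and put $\eta:=1/(a-1)$. Modulo $\Phi_j$ we have $a^{j-J}f=z^j+e$ with $\|e\|_q\le\eta$. The $j$-th Fourier coefficient shows that the distance from $z^j+e$ to $\Phi_j$ is at least $1-\eta$. This distance equals $F_{f_j}(z^j+e)$, so $|F_{f_j}(z^j)|\ge1-2\eta$.

Since $p>2$, Bessel's inequality gives $\sum_l|F_{f_j}(z^l)|^2\le1$. Hence $|F_{f_j}(z^l)|\le2\sqrt\eta$ for $l\ne j$. It remains to choose $a$ so that $2\sqrt\eta<t(1-2\eta)$. $\square$

The last lemma contains the construction.

**Lemma 4.4.** *For all large $K$ there is $f\in A(\mathbb T)$ with the following properties, where the positive constants do not depend on $K$.*

(i) *Every realization begins by selecting $1,z,\dots,z^{n-1}$, and $\|f_n\|_q\ge c$.*

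(ii) $\|f\|_A\le CK^{1/q}N^{1/2}$.

(iii) *For every $\varepsilon>0$ we have $\sigma_v(f)_q\le\varepsilon$ whenever $v\ge C(\varepsilon)KN$.*

*Proof.* Apply Theorem 3.1 with $\delta:=t/10$. Put $G_k:=R_J-R_k\in\Phi_k$ for $J\le k\le n$. Let $h:=C_1|Q|^\beta$, with a constant $C_1$ fixed in Step 1. By (a) and (3.1), $h\asymp\mu^{\gamma(p-1)}$ and $h^{q-1}\asymp\mu^\gamma$. Hence
$$\|h^{q-1}\|_1\le C,\qquad\|h\|_q\asymp K^{\gamma(p-1)-1/q},\qquad\|h\|_2\asymp K^{\gamma(p-1)-1/2}.\tag{4.1}$$

*Step 1. Reduction to the weighted problem.* The product $u_1\cdots u_d$ has too many terms to be included in $f$. We include its factors additively, masked by independent phases as in secret sharing, and let $\Psi$ multiply them.

Introduce auxiliary variables $\mathbf y=(x_0,\dots,x_d,y_0,\dots,y_d)\in\mathbb T^{2d+2}$. Put
$$U_s:=\frac{e^{ix_s}+u_s}{1+\bar u_se^{ix_s}},\qquad Y:=2+\frac1d\sum_{s=1}^d\operatorname{Re}(U_se^{iy_s}),\qquad V:=e^{-i(y_1+\dots+y_d)}.$$
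Then $|U_s|=1$, $\int U_s\,dx_s=u_s$ and $1\le Y\le3$. Shifting each $y_s$ by $\arg U_s$ and then integrating in the $x_s$, we obtain
$$\int Y^{q-2}d\mathbf y=\kappa_0,\qquad\int Y^{q-2}V\,d\mathbf y=\kappa_1u_1\cdots u_d.\tag{4.2}$$
Here $\kappa_0>0$ and $\kappa_1$ are the values of these integrals when all $U_s$ are replaced by $1$. They depend only on $q$ and $d$.

We have $\kappa_1\ne0$. Indeed, $Y^{q-2}=c\int_0^\infty e^{-\tau Y}\tau^{1-q}d\tau$, and $\int e^{-(\tau/d)\cos y}e^{-iy}dy<0$ for $\tau>0$. Hence $(-1)^d\kappa_1>0$.

Define
$$g:=hY\zeta(x_0,y_0)+S_0+\frac{\kappa_0}{\kappa_1}S_1V.\tag{4.3}$$
By (d),
$$g-G_k=hY\zeta+W_k,\qquad W_k:=R_k+S_1\Big(\frac{\kappa_0}{\kappa_1}V-u_1\cdots u_d\Big).$$
By (e) we can fix $C_1$ so that $|W_k|\le h/2$. Then $|g-G_k|\le4h$, and in particular $|g|\le4h$. Integrate first in $(x_0,y_0)$ by Lemma 4.1, and then use (4.2):
$$\int\Psi(g-G_k)\,d\mathbf y=\kappa h^{q-2}\int Y^{q-2}W_k\,d\mathbf y=\kappa_2R_k|Q|^{-2},\tag{4.4}$$
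where $\kappa_2:=\kappa\kappa_0C_1^{q-2}$.

By (b), $G_k$ is therefore the best approximant to $g$ from $\Phi_k$. Since $\zeta$ is symmetrically distributed and $W_k$ does not depend on $(x_0,y_0)$, we also have
$$\|g-G_k\|_q\ge\|hY\zeta\|_q\ge c\|h\|_q.\tag{4.5}$$

*Step 2. The auxiliary frequencies.* Put
$$H_k:=\kappa_2^{-1}\Psi(g-G_k)-c_kz^k.$$
By (4.4) and (c), its Fourier coefficients with zero $\mathbf y$-frequency are at most $\delta$ in modulus. By (4.1), $\|H_k\|_1\le C_2$.

Take $\psi$ from Lemma 4.2 with $\eta:=\delta/C_2$. It does not depend on $K$. For a function $H(\theta,\mathbf y)$ write
$$\tilde H(\theta,\mathbf y,\mathbf y'):=H(\theta,\mathbf y+\psi(\mathbf y')),$$
where $\psi$ acts on each coordinate of $\mathbf y'\in\mathbb T^{2d+2}$. This substitution preserves distributions. The coefficient of $\tilde H$ at the frequency $(l,\nu,\nu')$ is
$$\hat H(l,\nu)\prod_j\widehat{e^{i\nu_j\psi}}(\nu_j').$$
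Consequently *all* Fourier coefficients of $\tilde H_k$ are at most $\delta$ in modulus. Also, $G_k$ is the best approximant to $\tilde g$ from $\Phi_k$, with the same error as in (4.5).

*Step 3. Passage to one variable.* For a continuous function $H$ on $\mathbb T^{4d+5}$ and an integer $\lambda$, put
$$H_\lambda(\theta):=H(\theta,\lambda\theta,\dots,\lambda^{4d+4}\theta).$$
Then $\|H_\lambda\|_A\le\|H\|_A$. As $\lambda\to\infty$,
$$\int H_\lambda\to\int H,\qquad\limsup_\lambda\ \sup_l|\widehat{H_\lambda}(l)|\le\sup_\nu|\hat H(\nu)|.\tag{4.6}$$
For a trigonometric polynomial these relations hold because distinct frequencies remain distinct for large $\lambda$. The general case follows by uniform approximation.

Keep $K$ fixed. The functions $G\mapsto\|\tilde g_\lambda-G\|_q$ on $\Phi_k$ are $1$-Lipschitz and converge pointwise to $\|\tilde g-G\|_q$. Their minimizers $G_{k,\lambda}$ are bounded, and the limit function has the unique minimizer $G_k$. Thus $G_{k,\lambda}\to G_k$.

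Since $\Psi$ is uniformly continuous on bounded sets, (4.6) and Step 2 allow us to fix $\lambda$ so that, for $J\le k\le n$, all Fourier coefficients of
$$\kappa_2^{-1}\Psi(\tilde g_\lambda-G_{k,\lambda})-c_kz^k$$
are at most $2\delta$ in modulus. By (4.5) we can also ensure that $\|\tilde g_\lambda-G_{n,\lambda}\|_q\ge c\|h\|_q/2$. Now set
$$f:=\frac{\tilde g_\lambda}{4\|h\|_q}+\sum_{0\le j<J}a^{J-j}z^j.$$

By Lemma 4.3, the first $J$ choices span $\Phi_J$. Suppose the first $k$ choices span $\Phi_k$, where $J\le k<n$. Then $f_k$ is a positive multiple of $\tilde g_\lambda-G_{k,\lambda}$. Since $2\delta<t(1/2-2\delta)$, the only admissible next choice is $z^k$. This proves (i).

*Step 4. Wiener norm and sparse approximation.* We have $|h'|\le C_1\beta|Q|^{\beta-1}|Q'|$. Hölder's inequality and Bernstein's inequality for $Q$ give
$$\|h'\|_q\le\beta K\|h\|_q,\qquad\|h'\|_2\le\beta K\|h\|_2.\tag{4.7}$$
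Splitting the Fourier series at frequency $K$, we get $\|h\|_A\le C\sqrt K\|h\|_2$. The same bound holds for $\|S_0\|_A$ and $\|S_1\|_A$ by (d) and (e). Next,
$$U_s=u_s+\sum_{l\ge1}(1-|u_s|^2)(-\bar u_s)^{l-1}e^{ilx_s}.\tag{4.8}$$
The coefficient of $e^{ilx_s}$ is a trigonometric polynomial in $\theta$ with at most $(l+1)N$ terms and modulus at most $2^{1-l}$. Its $A$-norm is therefore at most $2^{1-l}\sqrt{(l+1)N}$. Lemmas 4.1 and 4.2 now give
$$\|\tilde Y\|_A\le C\sqrt N,\qquad\|\tilde\zeta\|_A+\|\tilde V\|_A\le C.$$
The $A$-norm is submultiplicative, so $\|\tilde g\|_A\le C\sqrt{KN}\|h\|_2$. With (4.1) this proves (ii).

Let $0<\varepsilon<1$. Truncate (4.8), and approximate uniformly the remaining finitely many functions of $(\mathbf y,\mathbf y')$, which do not depend on $K$. This approximates $\tilde Y\tilde\zeta$ and $\tilde V$ uniformly within $\varepsilon$ by polynomials with at most $C(\varepsilon)N$ terms.

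By (4.7) and Jackson's theorem, $h$ is within $\varepsilon\|h\|_q$ in $L_q$ of a trigonometric polynomial of degree at most $CK/\varepsilon$. Substitute these approximations in (4.3). We obtain a polynomial with at most $C(\varepsilon)KN$ terms within $C\varepsilon\|h\|_q$ of $\tilde g_\lambda$. Adding the $J$ initial terms and renaming $\varepsilon$ proves (iii). $\square$

*Proof of Theorem 4.1.* Since $q(p-1)=p$, we can choose $\gamma$ close to $1$ and $d$ large so that
$$\frac1{q(\gamma p-1)}+\frac1{2d}\le\alpha.$$
Take the smallest $K$ allowed by Lemma 4.4 for which $n\ge m$. Then $n\le Cm$ and $\|f\|_A\le Cn^\alpha$. The algorithm is homogeneous and the residual norms do not increase. Hence $f/\|f\|_A$ has the required property. $\square$

Together with (1.1), this proves (1.2).

*Proof of Theorem 4.2.* Choose $\gamma$ and $d$ so that
$$b\Big(1+\frac{\gamma p-2}d\Big)<\gamma p-1.$$
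Put $\varepsilon:=c/(2C_0)$, with $c$ from Lemma 4.4(i). Take the largest $K$ with $C(\varepsilon)KN\le v$. Then $v\asymp K^{1+(\gamma p-2)/d}$, so $n\ge v^b$ for large $v$. For $m\le v^b$, Lemma 4.4 gives $\|f_m\|_q\ge c>C_0\sigma_v(f)_q$. $\square$

## 5. Rate of convergence for individual functions

The function in Theorem 4.1 depends on $m$. We finish by showing that slow convergence also occurs for a single function, and is typical.

**Theorem 5.1.** *Let $1<q<2$ and $0<t\le1$. There is a dense $G_\delta$ subset of $A(\mathbb T)$ such that, for each $f$ in it, every realization of the WCGA for $\mathcal T$ in complex $L_q(\mathbb T)$ satisfies*
$$\limsup_{m\to\infty}m^\alpha\|f_m\|_q=\infty\qquad\text{for all }\alpha>1/p.$$

*Proof.* We first record a stability property. Fix a finite set of selected frequencies for which the residual of $f$ is nonzero. The residual and its peak functional depend continuously on $f$, and the values of this functional on $z^l$ tend to zero as $|l|\to\infty$. Hence only finitely many next choices are admissible for $f$, and functions close to $f$ have no others.

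Fix $\alpha>1/p$. Let $\mathcal E_m$ be the set of $f\in A(\mathbb T)$ for which every realization has $\|f_m\|_q>m^{-\alpha}$. By the stability property, $\mathcal E_m$ is open. We show that $\bigcup_{m\ge j}\mathcal E_m$ is dense for every $j$. Baire's theorem, applied to all $j$ and all rational $\alpha>1/p$, then completes the proof.

Let $P\ne0$ be a trigonometric polynomial. As long as a frequency of $P$ remains unselected, the norm of the residual is at least the smallest modulus of a nonzero coefficient of $P$. By (1.1), all realizations for $P$ therefore terminate within a bounded number of steps. Together they use a finite set $\Lambda$ of frequencies.

By stability, for all sufficiently small $\eta>0$ and all $e$ with $\|e\|_A\le\eta$, every realization for $P+e$ begins with a complete realization for $P$.

Choose a progression $l+M\mathbb Z$ disjoint from $\Lambda$. Take $f$ from Theorem 4.1 for an exponent $\alpha'\in(1/p,\alpha)$ and a large $m$, and put $e:=\eta z^lf(z^M)$. For every residual $f_k$, the function $\Psi(z^lf_k(z^M))$ has spectrum in $l+M\mathbb Z$. Thus, after the initial realization for $P$, the residuals of $P+e$ are $\eta z^lf_k(z^M)$, where the $f_k$ come from a realization for $f$.

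The $m$-th residual of $P+e$ therefore has norm at least $c\eta m^{-\alpha'}$. This exceeds $m^{-\alpha}$ for large $m$, so $P+e\in\mathcal E_m$. Since polynomials are dense in $A(\mathbb T)$, the union is dense. $\square$

**Remark.** The results for $\mathcal T$ determine the exponents in (1.1) and (1.3), but not possible subpolynomial factors. They also use complex scalars: the numbers $c_k$ must vary slowly, stay away from zero, and produce the cancellation in Lemma 3.2. We have not proved their analogues for the real system $\{\cos k\theta,\sin k\theta\}$.
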